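\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp PCL Conditions for Indexability of Restless Bandits\\ with Limited Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study restless bandits whose arms are hidden Markov chains, observed with errors and only when played. Liu and Jia proved that indexability in the sense of partial conservation laws (PCL) implies Whittle indexability for such an arm if the index values have finitely many limit points. We show that this assumption fails already for a basic two-state channel, and we prove the implication under conditions that allow any set of limit points. It suffices that $\sum_n\alpha_n=\infty$, where $\alpha_n$ is the least marginal work among beliefs reachable in $n$ steps. For a fixed priority order, no extra condition is needed outside a discrete set of discount factors. The series condition is sharp: there is a non-indexable arm with twelve hidden states that is PCL-indexable with $\alpha_n$ decaying at any prescribed summable rate. With no extra condition, PCL-indexability implies Whittle indexability for all arms exactly when the discount factor is at most $1/2$. Finally, we bound the error of an approximate PCL index.
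\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly chooses among arms whose rewards depend on evolving states. When one arm is played at a time and the others stay frozen, an index policy is optimal \citep{gittins1979}. \citet{whittle1988} introduced the restless multi-armed bandit (RMAB), in which unplayed arms also move, and derived an index from a Lagrangian relaxation. His index exists only for indexable arms. Indexability is especially hard to establish for partially observed arms, whose states are probability vectors. Results for particular observation models include \citet{liuzhao2010} and \citet{lwz2024}.

The achievable region method offers a general route. \citet{bertsimas1996} developed it for finite-state classic bandits, and \citet{frostig1999} treated countable state spaces. For finite-state restless arms, \citet{nino2001,nino2002} introduced partial conservation laws (PCL). If the marginal work is positive along a chain of policies, and the ratios of marginal reward to marginal work are monotone along the chain, then the arm is indexable and these ratios are its Whittle indices. \citet{nino2006} extended this to countable queueing models.

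\citet{liujia} brought the method to belief spaces of arbitrary dimension under a general observation model. Their main theorem (Theorem 12 there) says that PCL-indexability implies Whittle indexability, provided that the index values have finitely many limit points. With noisy observations this is a severe restriction. In Example~\ref{ex:osa}, the two-state channel that they use as their first example has uncountably many limit points.

In this paper we determine how far the restriction can be removed. Theorem~\ref{thm:main} obtains their conclusion, with ties between indices allowed, under any one of three conditions.
\begin{itemize}
\item[(a)] The \emph{critical} limit points have countable closure. A limit point is critical only if it is approached along a trajectory on which the marginal work is summable over a positive fraction of the epochs. This contains the theorem of Liu and Jia.
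\item[(b)] $\sum_n\alpha_n=\infty$, where $\alpha_n$ is the least marginal work in the $n$-step state space.
\item[(c)] The discount factor lies outside a discrete set determined by the dynamics and the priority order. This set is empty if the order satisfies PCL at every discount factor.
\end{itemize}
Theorem~\ref{thm:sharp} gives converses within the same model. For every discount factor $\beta>1/2$, some arm with twelve hidden states is PCL-indexable and not Whittle indexable. For $\beta>1/\sqrt2$ this happens with any summable rate of decay of $\alpha_n$, so no weaker rate condition can replace (b). Theorem~\ref{thm:stable} covers indices that satisfy the PCL equation only approximately.

The other closely related results concern scalar states and threshold policies. The verification theorems of \citet{nino2020,nino2026a} allow more general transition laws than ours. However, besides positivity and monotonicity, they \emph{assume} an integral identity, called PCLI3. Here the corresponding identity is a conclusion (Theorem~\ref{thm:identity}), and the short passage from it to optimality follows Ni\~no-Mora. \citet{dance2019} verified PCLI3 for Kalman-filter bandits by showing that threshold policies generate polynomially many action sequences. Our argument builds on that idea, but no such count is available in high dimension, so we bound a weighted count by the conservation law itself. \citet{nino2026b} studies the PCL conditions for two-state arms with one-sided feedback, and \citet{liujia2026} approximate the Whittle index by lookahead when activation reveals the state.

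\begin{table}[t]
\centering
\caption{Main Notations}
\begin{tabular}{c|l}
\hline
$\beta$, $L$, $\lambda$ & discount factor, $1/(1-\beta)$, subsidy\\
$\Omega(n\vert\omega_0)$, $X$ & beliefs reachable within $n$ steps, all reachable beliefs\\
$\E^a_\omega$ & expectation over the next belief, given belief $\omega$ and action $a$\\
$m$, $\pi_\lambda$ & priority function, policy that is active where $m>\lambda$\\
$T_\omega(\lambda)$, $F_\omega(\lambda)$, $U_\omega(\lambda)$ & active time, reward and subsidized value of $\pi_\lambda$\\
$A_\omega(\lambda)$, $W_\omega(\lambda)$ & marginal work and marginal reward under $\pi_\lambda$\\
$A_\omega$, $W_\omega$ & the same at $\lambda=m(\omega)$\\
\hline
\end{tabular}
\end{table}

\section{Main Results}

\subsection{Model Formulation}

We use the model of \citet{liujia}. Whittle's relaxation separates the arms, so we consider one arm. Its hidden state is a Markov chain on $\{1,\dots,M\}$ with transition matrix $P=\{p_{ij}\}$. If the arm is active ($a=1$) in state $i$, it earns expected reward $R_i$ and returns one of finitely many feedback states, equal to $h$ with probability $\rho_{ih}$. A passive arm ($a=0$) gives neither reward nor feedback. The expected reward at belief $\omega$ is $R_\omega=\sum_i\omega_iR_i$. The next belief is $\omega P$ if the arm is passive. If it is active, the next belief is
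\[
\mathcal B_h\omega=\Big(\frac{\sum_i\omega_i\rho_{ih}p_{ij}}{\sum_i\omega_i\rho_{ih}}\Big)_{j=1}^M
\quad\text{with probability }\sum_i\omega_i\rho_{ih}.
\]
Its mean is $\omega P$ under either action. For a function $f$ of the belief, $\E^a_\omega f$ denotes its expected value at the next belief.

Fix the initial belief $\omega_0$. The set $\Omega(n\vert\omega_0)$ of beliefs reachable in at most $n$ steps is finite, and the belief state space is $X=\bigcup_n\Omega(n\vert\omega_0)$. A \emph{trajectory} is a sequence $\omega(0),a(0),\omega(1),a(1),\dots$ of beliefs in $X$ and actions in which each transition has positive probability. Throughout, $0<\beta<1$ and $L=1/(1-\beta)$.

\subsection{Whittle Index}

Suppose that each passive epoch pays a subsidy $\lambda$. Equivalently, the arm competes in a two-arm problem with an arm of constant reward $\lambda$. The optimal discounted value $V(\lambda)$ is the unique bounded solution of
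\begin{equation}\label{eq:bellman}
V_\omega(\lambda)=\max\{R_\omega+\beta\E^1_\omega V(\lambda),\ \lambda+\beta\E^0_\omega V(\lambda)\}.
\end{equation}
Let $\Delta_\omega(\lambda)$ be the first entry of the maximum minus the second. The passive set is $\mathcal P(\lambda)=\{\omega\in X:\Delta_\omega(\lambda)\le0\}$.

\begin{definition}[Whittle indexability]
The arm is indexable if $\mathcal P(\lambda)$ increases from $\emptyset$ to $X$ with $\lambda$. The Whittle index of $\omega$ is then $\inf\{\lambda:\omega\in\mathcal P(\lambda)\}$.
\end{definition}

The difference quotients of $V_\omega$ lie in $[0,L]$, so those of $\Delta_\omega$ are at most $\beta L-1$. This gives the known fact that every arm is indexable when $\beta\le1/2$.

\subsection{Partial Conservation Law}

A \emph{priority function} is any map $m:X\to\mathbb R$. Let $\pi_\lambda$ be the policy that is active exactly where $m>\lambda$. Let $T_\omega(\lambda)$ and $F_\omega(\lambda)$ be its expected discounted active time and reward from $\omega$. Its value under subsidy $\lambda$ is $U_\omega(\lambda)=F_\omega(\lambda)+\lambda(L-T_\omega(\lambda))$. The marginal work and marginal reward are
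\begin{equation}\label{eq:AW}
A_\omega(\lambda)=1+\beta(\E^1_\omega-\E^0_\omega)T(\lambda),\qquad
W_\omega(\lambda)=R_\omega+\beta(\E^1_\omega-\E^0_\omega)F(\lambda).
\end{equation}
Write $A_\omega=A_\omega(m(\omega))$ and $W_\omega=W_\omega(m(\omega))$. The advantage of being active first, with $\pi_\lambda$ used afterwards, is
\begin{equation}\label{eq:D}
D_\omega(\lambda):=W_\omega(\lambda)-\lambda A_\omega(\lambda)=R_\omega-\lambda+\beta(\E^1_\omega-\E^0_\omega)U(\lambda).
\end{equation}
The first $n$ epochs involve finitely many beliefs, and later epochs contribute $O(\beta^n)$. Hence all these functions of $\lambda$ are right-continuous with left limits. The left limits are the corresponding quantities for the policy $\pi_{\lambda-}$, which is active where $m\ge\lambda$.

\begin{definition}[PCL index]\label{def:pcl}
The function $m$ satisfies PCL if $A_\omega(\lambda)\ge0$ for all $\omega$ and $\lambda$. It is a PCL index if, in addition,
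\[
A_\omega>0,\qquad A_\omega(m(\omega)-)>0,\qquad m(\omega)=W_\omega/A_\omega\qquad\text{for all }\omega\in X.
\]
A PCL index is strict if it is one-to-one and $\inf_\lambda A_\omega(\lambda)>0$ for each $\omega$.
\end{definition}

We compare this with Definitions 4--6 of \citet{liujia}. For $\Omega\subset X$, let $\pi^\Omega$ be the policy with passive set $\Omega$, and let $A^\Omega_\omega,W^\Omega_\omega$ be the quantities \eqref{eq:AW} for that policy. Given an initial belief and a policy $\pi$, let $T^\pi$ be the discounted active time and $x^a_\omega(\pi)$ the discounted time spent taking action $a$ at $\omega$. The decomposition law \citep[Theorem 1]{liujia} states that
\begin{equation}\label{eq:decomp}
T^\pi+\sum_{\omega\notin\Omega}A^\Omega_\omega x^0_\omega(\pi)=T^{\pi^\Omega}+\sum_{\omega\in\Omega}A^\Omega_\omega x^1_\omega(\pi).
\end{equation}
Their notion of PCL-indexability, as used in their proofs, asks for a family $\tilde\Omega$ of sets, including $\emptyset$ and $X$, with two properties.

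First, for $\Omega\in\tilde\Omega$ we have $A^\Omega_\omega>0$ on $\Omega$, and $\pi^\Omega$ minimizes $L-T^\pi+\sum_{\omega\in\Omega}A^\Omega_\omega x^1_\omega(\pi)$ from every initial belief. By \eqref{eq:decomp}, the latter means that
\begin{equation}\label{eq:cons}
\sum_{\omega\notin\Omega}A^\Omega_\omega x^0_\omega(\pi)\ge0\quad\text{for all }\pi.
\end{equation}
Second, there is exactly one full subset chain along which $W^{\Omega_\omega}_\omega/A^{\Omega_\omega}_\omega$ strictly increases. A full subset chain assigns to each $\omega$ a set $\Omega_\omega\in\tilde\Omega$ containing $\omega$. Any two of these sets must be strictly nested, and the smaller must omit the belief that labels the larger.

\begin{lemma}\label{lem:compare}
If the arm is PCL-indexable in the sense of Liu and Jia, then $m(\omega)=W^{\Omega_\omega}_\omega/A^{\Omega_\omega}_\omega$ is a PCL index. Conversely, an arm with a strict PCL index is PCL-indexable in their sense.
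\end{lemma}
\begin{proof}
The chain properties give $\Omega_\omega=\{m\le m(\omega)\}$, so $A_\omega>0$ and $m(\omega)=W_\omega/A_\omega$. Let $\Omega$ belong to the chain and start at $\omega\notin\Omega$. Applying \eqref{eq:cons} to the policy that is passive once and then follows $\pi^\Omega$ gives $A^\Omega_\omega\ge0$. Every set $\{m\le\lambda\}$ is empty or an increasing union of chain sets. Since $A^\emptyset_\omega=1$, passing to the limit shows that $m$ satisfies PCL.

For $\mu=m(\omega)$, the policies $\pi_\mu$ and $\pi_{\mu-}$ differ only at $\omega$. Two applications of \eqref{eq:decomp} with initial belief $\omega$ give
\[
A_\omega(\mu)\,x^1_\omega(\pi_{\mu-})=T_\omega(\mu-)-T_\omega(\mu)=A_\omega(\mu-)\,x^0_\omega(\pi_\mu).
\]
Both occupation times are at least $1$, so $A_\omega(\mu-)>0$.

For the converse, let $\tilde\Omega$ consist of $\emptyset$, $X$ and all sets $\{m\le\lambda\}$ and $\{m<\lambda\}$. All marginal works are positive, and the sets $\{m\le m(\omega)\}$ form a chain with ratios $m(\omega)$. In any full subset chain from this family, $\Omega_\omega\supset\{m\le m(\omega)\}$. If $\Omega_\omega$ contained some $\omega'$ with $m(\omega')>m(\omega)$, then both $\Omega_\omega$ and $\Omega_{\omega'}$ would contain both beliefs, which is not allowed. So the chain is unique.
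\end{proof}

\subsection{Switching Tree}

We now follow the policies $\pi_\lambda$ simultaneously for all $\lambda$ in a bounded interval $J=(\lambda_1,\lambda_2]$. Define
\[
\tau_\omega(J)=T_\omega(\lambda_1)-T_\omega(\lambda_2),\qquad
\psi_\omega(J)=U_\omega(\lambda_2)-U_\omega(\lambda_1)-\int_J(L-T_\omega(\mu))\,d\mu,
\]
with value $0$ when $J$ is empty. Our aim is to show that $\psi$ vanishes.

\begin{lemma}\label{lem:rec}
Let $J^1=J\cap(-\infty,m(\omega)]$ and $J^0=J\cap(m(\omega),\infty)$. Then
\begin{align*}
\tau_\omega(J)&=A_\omega\one(m(\omega)\in J)+\beta\E^1_\omega\tau(J^1)+\beta\E^0_\omega\tau(J^0),\\
\psi_\omega(J)&=(m(\omega)A_\omega-W_\omega)\one(m(\omega)\in J)+\beta\E^1_\omega\psi(J^1)+\beta\E^0_\omega\psi(J^0).
\end{align*}
\end{lemma}
\begin{proof}
We have
\begin{align*}
T_\omega(\lambda)&=1+\beta\E^1_\omega T(\lambda),& U_\omega(\lambda)&=R_\omega+\beta\E^1_\omega U(\lambda)&&\text{for }\lambda<m(\omega),\\
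T_\omega(\lambda)&=\beta\E^0_\omega T(\lambda),& U_\omega(\lambda)&=\lambda+\beta\E^0_\omega U(\lambda)&&\text{for }\lambda\ge m(\omega).
\end{align*}
Thus $L-T_\omega$ equals $\beta\E^1_\omega(L-T)$ in the first range and $1+\beta\E^0_\omega(L-T)$ in the second. If $m(\omega)\notin J$, one line applies on all of $[\lambda_1,\lambda_2]$ and gives the claim. Otherwise, use the first line on $[\lambda_1,m(\omega)]$ and the second on $[m(\omega),\lambda_2]$. At $m(\omega)$, the expressions in the first line exceed those in the second by $A_\omega$ and $D_\omega(m(\omega))$ respectively. This gives the indicator terms.
\end{proof}

The \emph{switching tree} of $(\omega,J)$ records the iteration of Lemma~\ref{lem:rec}. Its nodes $x$ are finite trajectories from $\omega$, with last belief $\omega_x$ and an interval $J_x$. The root has interval $J$. A child of $x$ under action $a$ has interval $J_x^a$, formed using $m(\omega_x)$, and is kept only if this interval is nonempty. If $x$ has depth $t_x$ and its transition probabilities have product $p_x$, its \emph{weight} is $w_x=\beta^{t_x}p_x$.

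Call $x$ \emph{switching} if $m(\omega_x)\in J_x$, and \emph{splitting} if $m(\omega_x)$ is interior to $J_x$. A splitting node has children under both actions, and any other node has children under exactly one. A \emph{cut} is a finite set of nodes that meets each infinite branch exactly once. For a cut $\mathcal C$, let $\mathcal C^\circ$ be the set of switching nodes strictly before it. Lemma~\ref{lem:rec} gives
\begin{align}
\tau_\omega(J)&=\sum_{x\in\mathcal C^\circ}w_xA_{\omega_x}+\sum_{x\in\mathcal C}w_x\tau_{\omega_x}(J_x),\label{eq:taucut}\\
\psi_\omega(J)&=\sum_{x\in\mathcal C^\circ}w_x\big(m(\omega_x)A_{\omega_x}-W_{\omega_x}\big)+\sum_{x\in\mathcal C}w_x\psi_{\omega_x}(J_x).\label{eq:psicut}
\end{align}
The numbers $\psi_{\omega_x}(J_x)$ are bounded uniformly in $x$, since $J_x\subset J$ and rewards are bounded. So the last sum in \eqref{eq:psicut} is small whenever the total weight of $\mathcal C$ is small. For the cut at depth $t$, the obvious bound on the weight is $(2\beta)^t$, which is useless when $\beta\ge1/2$. The next two lemmas find better cuts.

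\begin{lemma}\label{lem:budget}
If $m$ satisfies PCL, then $\sum_{x\text{ switching}}w_xA_{\omega_x}\le L$ in every switching tree.
\end{lemma}
\begin{proof}
If $a$ is the action of $\pi_{\lambda_1}$ at $\omega$, the equations for $T$ also give
\[
\tau_\omega(J)=A_\omega(\lambda_2)\one(m(\omega)\in J)+\beta\E^a_\omega\tau(J).
\]
Hence $\inf_\omega\tau_\omega(J)\ge\beta\inf_\omega\tau_\omega(J)$, and so $\tau\ge0$ for every interval. Now apply \eqref{eq:taucut} to the cut at depth $t$, use $\tau_\omega(J)\le L$, and let $t\to\infty$.
\end{proof}

Call an infinite branch \emph{dense} if the depths of its splitting nodes have positive lower density. The averaging step below is the usual way to obtain a cut from a length function in max-flow min-cut duality.

\begin{lemma}\label{lem:cut}
Let $c_x\ge0$ satisfy $\sum_xw_xc_x<\infty$, and suppose that the sum of $c_x$ along every dense branch is infinite. Then there are cuts of arbitrarily small weight.
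\end{lemma}
\begin{proof}
Let $s_x$ be the number of splitting nodes strictly before $x$. Let $C_x$ be the sum of $c$ from the root to $x$, inclusive. Fix $\Lambda>0$. For $0<u\le\Lambda$, stop each branch at its first node with
\[
\beta^{t_x}2^{s_x}\le1/\Lambda\qquad\text{or}\qquad C_x\ge u.
\]
A branch that is not dense has $\liminf s_x/t_x=0$, so it meets the first condition. A dense branch meets the second. The tree is finitely branching, so by K\"onig's lemma the stopping nodes form a cut $\mathcal C_u$.

Generate a random branch by choosing the action with a fair coin at splitting nodes and drawing beliefs from the transition law. It visits $x$ with probability $p_x2^{-s_x}$, so these numbers sum to $1$ over $\mathcal C_u$. The nodes of $\mathcal C_u$ that satisfy the first condition therefore have total weight at most $1/\Lambda$.

Every other node of $\mathcal C_u$ satisfies $C_x-c_x<u\le C_x$, and
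\[
\int_0^\Lambda\sum_xw_x\one(C_x-c_x<u\le C_x)\,du\le\sum_xw_xc_x.
\]
Thus some $\mathcal C_u$ has weight at most $(1+\sum_xw_xc_x)/\Lambda$. Let $\Lambda\to\infty$.
\end{proof}

\subsection{Optimality of Index Policy}

Lemmas~\ref{lem:budget} and~\ref{lem:cut} leave one obstruction, namely a dense branch with summable marginal work.

\begin{definition}[Critical subsidy]
A number $\mu$ is critical for $m$ if there are an infinite trajectory and a set $\mathcal N$ of epochs with positive lower density such that the values $m(\omega(t))$, $t\in\mathcal N$, are distinct and have $\mu$ as a limit point, and $\sum_{t\in\mathcal N}A_{\omega(t)}<\infty$.
\end{definition}

\begin{assumption}\label{ass:crit}
The closure of the set of critical subsidies is at most countable.
\end{assumption}

Every critical subsidy is a limit point of the index values. So Assumption~\ref{ass:crit} holds whenever these have finitely many, or even countably many, limit points.

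The obstruction can also be removed by varying the discount factor. Let $S$ be the set of discount factors in $(0,1)$ at which $m$ satisfies PCL. As in the proof of Lemma~\ref{lem:compare}, PCL need only be checked on the sets $\{m\le m(\omega)\}$. Hence $S$ depends only on the dynamics and the order induced by $m$. Put
\[
\nu(\bar\beta)=\frac{2\log\big(1/(1-\bar\beta^{1/2})\big)}{\log(1/\bar\beta)},\qquad0<\bar\beta<1.
\]

\begin{definition}[Exceptional discount factor]
A number $\beta\in S$ is exceptional for the order if $|S\cap[\beta,\bar\beta]|\le\nu(\bar\beta)$ for every $\bar\beta\in[\beta,1)$.
\end{definition}

In particular, $\beta$ is not exceptional if PCL persists on some interval $[\beta,\beta+\varepsilon]$.

\begin{lemma}\label{lem:discount}
Each interval $(0,\bar\beta]$ contains at most $\nu(\bar\beta)$ exceptional discount factors. If $\beta\in S$ is not exceptional, then $\sum_{x\text{ switching}}w_x<\infty$ in every switching tree.
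\end{lemma}
\begin{proof}
Given a finite set of more than $\nu(\bar\beta)$ exceptional factors in $(0,\bar\beta]$, its smallest element would violate the definition. This proves the first claim.

If $\beta$ is not exceptional, choose $\bar\beta$ and distinct $\beta_1,\dots,\beta_k\in S\cap[\beta,\bar\beta]$ with $k>\nu(\bar\beta)$. Let $\mathcal F$ be the class of power series $f(z)=1+\sum_{t\ge1}f_tz^t$ with $f_t\in[-1,1]$. On the circle $|z|=\bar\beta^{1/2}$ we have $|f|\le1/(1-\bar\beta^{1/2})$. By Jensen's formula, $f$ has at most $\nu(\bar\beta)$ zeros in $(0,\bar\beta]$. Thus $\sum_i|f(\beta_i)|$ is positive on $\mathcal F$. It is continuous in the product topology, in which $\mathcal F$ is compact, so it has a minimum $c>0$.

As a function of the discount factor, $A_\omega$ belongs to $\mathcal F$. Indeed, its $t$-th coefficient is the difference between the probabilities of being active at epoch $t$ under the two initial actions. Its values $A^{(i)}_\omega$ at $\beta_i$ are nonnegative, so $\sum_iA^{(i)}_\omega\ge c$. The switching tree depends on the discount factor only through its weights. Lemma~\ref{lem:budget} at each $\beta_i\ge\beta$ now gives
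\[
c\sum_{x\text{ switching}}w_x\le\sum_{i=1}^k\sum_{x\text{ switching}}\beta_i^{t_x}p_xA^{(i)}_{\omega_x}\le\sum_{i=1}^k\frac1{1-\beta_i}.\qedhere
\]
\end{proof}

The following identity takes the place of the series expansion in Theorem 5 of \citet{liujia}. It is the analogue of hypothesis PCLI3b of \citet{nino2026a}.

\begin{theorem}\label{thm:identity}
Let $m$ be a PCL index. If Assumption~\ref{ass:crit} holds or $\beta$ is not exceptional, then
\begin{equation}\label{eq:identity}
D_\omega(\lambda)=\int_\lambda^{m(\omega)}A_\omega(\mu)\,d\mu\qquad\text{for all }\omega\in X,\ \lambda\in\mathbb R.
\end{equation}
\end{theorem}
\begin{proof}
The first sum in \eqref{eq:psicut} is zero. Therefore $\psi_\omega(J)=0$ whenever the switching tree has cuts of arbitrarily small weight. If $\beta$ is not exceptional, this is always so, by Lemma~\ref{lem:discount} and Lemma~\ref{lem:cut} with $c_x=\one(x\text{ switching})$.

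Suppose instead that Assumption~\ref{ass:crit} holds. First let $[\lambda_1,\lambda_2]$ contain no critical subsidy. The values of $m$ at the splitting nodes of a branch are distinct, because each becomes an endpoint of the next interval. On a dense branch they have a limit point in $[\lambda_1,\lambda_2]$. That point is not critical, so the marginal works at these nodes have infinite sum. Lemmas~\ref{lem:budget} and~\ref{lem:cut}, with $c_x=A_{\omega_x}\one(x\text{ switching})$, give $\psi_\omega(J)=0$. Hence
\[
\Phi_\omega(\lambda)=U_\omega(\lambda)-\int_0^\lambda(L-T_\omega(\mu))\,d\mu
\]
is locally constant outside a closed countable set. In particular its range is countable.

Next we show that $\Phi_\omega$ is continuous. Fix $\mu$, put $u=U(\mu-)-U(\mu)$, and let $a$ be the action of $\pi_{\mu-}$ at $\omega$. Then
\[
u_\omega=D_\omega(\mu)\one(m(\omega)=\mu)+\beta\E^a_\omega u=\beta\E^a_\omega u.
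\]
As $u$ is bounded, $u=0$. A continuous function on $\mathbb R$ with countable range is constant, so again $\psi\equiv0$.

Finally, let $J$ be the interval between $\lambda$ and $m(\omega)$. For any priority function, \eqref{eq:AW} and \eqref{eq:D} give
\begin{equation}\label{eq:error}
D_\omega(\lambda)=D_\omega(m(\omega))+\int_\lambda^{m(\omega)}A_\omega(\mu)\,d\mu+\operatorname{sgn}(\lambda-m(\omega))\,\beta(\E^1_\omega-\E^0_\omega)\psi(J).
\end{equation}
Here the first and last terms on the right vanish.
\end{proof}

Let $\alpha_n=\min\{A_\omega:\omega\in\Omega(n\vert\omega_0)\}$. We can now prove the main theorem.

\begin{theorem}[PCL-indexability $\Rightarrow$ Whittle indexability]\label{thm:main}
Let $m$ be a PCL index, and suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] Assumption~\ref{ass:crit};
\item[(b)] $\sum_n\alpha_n=\infty$;
\item[(c)] $\beta$ is not exceptional for the order induced by $m$.
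\end{itemize}
Then $\pi_\lambda$ is optimal for the two-arm problem, for every subsidy $\lambda$ and every initial belief in $X$. The arm is Whittle indexable, and $m$ is its Whittle index.
\end{theorem}
\begin{proof}
We first show that under (b) there is no critical subsidy, so that (a) holds. A trajectory starting in $\Omega(k\vert\omega_0)$ has $A_{\omega(t)}\ge\alpha_{k+t}$. If $t_1<t_2<\cdots$ has positive lower density, then $k+t_j\le dj$ for some integer $d$ and all $j$. Since $\alpha_n$ is nonincreasing,
\[
\sum_jA_{\omega(t_j)}\ge\sum_j\alpha_{dj}\ge\frac1d\sum_{n\ge d}\alpha_n=\infty.
\]

Thus \eqref{eq:identity} holds in all three cases. It gives $D_\omega(\lambda)\le0$ for $\lambda\ge m(\omega)$. Since $A_\omega(m(\omega)-)>0$, it gives $D_\omega(\lambda)>0$ for $\lambda<m(\omega)$. So the bounded function $U(\lambda)$ solves \eqref{eq:bellman}. Therefore $U=V$, $D=\Delta$ and $\mathcal P(\lambda)=\{m\le\lambda\}$.
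\end{proof}

By Lemma~\ref{lem:compare}, part (a) contains Theorem 12 of \citet{liujia}. Part (b) applies when the marginal works are bounded away from zero, and still applies when $\alpha_n$ decays like $1/(n\log n)$. It is automatic for $\beta<1/2$, because $A_\omega(\lambda)\ge1-\beta L$. For an index defined on the whole belief simplex, the theorem can be applied to each initial belief in turn.

\begin{example}[Opportunistic Spectrum Access]\label{ex:osa}
Take the channel in Example 1 of \citet{liujia}, with the observed state as feedback. It keeps its state with probability $0.8$ and is sensed correctly with probability $0.8$. The belief is the probability $p$ that it is idle, initially $1/2$. The expected reward is $rp$ with $r=0.8$, and the passive update is $g(p)=0.2+0.6p$. We claim that for $\beta<5/6$, if the arm is indexable, its Whittle indices have uncountably many limit points.

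Fix $\lambda$. The value $V$ is convex and Lipschitz in $p\in[0,1]$. The value of the active action is convex and at least $rp+\beta V(g(p))$, with equality at $p=0,1$. Hence $V(p)\ge\max\{rp,\lambda\}+\beta V(g(p))$, with equality at both endpoints. Comparing one-sided slopes there gives $V'(0)\ge0.6\beta V'(0)$ and $V'(1)\le r+0.6\beta V'(1)$. So $0\le V'\le r/(1-0.6\beta)$. The active value therefore has slope at least $r$, and the passive value has slope at most $0.6\beta r/(1-0.6\beta)<r$. Thus $\Delta_p(\lambda)$ is strictly increasing in $p$.

Passive iterates of any $p\ne1/2$ accumulate at $1/2$, and all belief updates are continuous and one-to-one. So $X$ has no isolated point, and its closure is uncountable. The indices of distinct beliefs are distinct and lie in $[0,r]$. By continuity of $\Delta$, each $p$ in the closure yields a limit point $\mu$ of the indices with $\Delta_p(\mu)=0$. Different $p$ yield different $\mu$, which proves the claim.

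The hypotheses of Liu and Jia's theorem therefore cannot hold for this channel when $\beta<5/6$. In contrast, for $\beta<1/2$ its Whittle index is a PCL index satisfying (b), because $D=\Delta$ and $A_\omega(\lambda)\ge1-\beta L>0$.
\end{example}

\subsection{Sharpness of the Conditions}

We now construct PCL indices that are not Whittle indices. The construction passes promised continuation values from each belief to its successors, in the spirit of self-generation in repeated games \citep{aps1990}. The room to do so comes from the overlap, when $\beta>1/2$, of the ranges $[1,L]$ and $[0,L-1]$ of the active time under the two initial actions. The same overlap makes expansions in non-integer bases non-unique.

Call an arm a \emph{tree arm} if different histories of actions and feedback lead to different beliefs. Put
\[
v_\omega=(1-R_\omega,R_\omega),\qquad b_\omega=\sum_{t\ge0}\beta^tv_{\omega P^t}.
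\]
Then $b_\omega=v_\omega+\beta\E^a_\omega b$ for both actions. Write $\langle d\rangle$ for the sum of the coordinates of $d\in\mathbb R^2$, so that $\langle v_\omega\rangle=1$ and $\langle b_\omega\rangle=L$. Fix a nonempty bounded open interval $I$.

\begin{definition}[Plans and steps]
A plan at $\omega$ is a list of pieces $(I_1,d_1),\dots,(I_k,d_k)$. The $I_i=(l_i,u_i)$ are nonempty intervals with closures in $I$ and $u_{i+1}\le l_i$. The vectors $d_i\in(0,\infty)^2$ sum to $b_\omega$.

A step at $\omega$ selects a piece $j$ and numbers $m(\omega)\in I_j$, $s\in(0,1)$ and $c_\omega>0$. It also selects open intervals $I^-$ to the left of $I_k$ and $I^+$ to the right of $I_1$, with closures in $I$. With
\[
y=d_1+\dots+d_{j-1}+sd_j,\qquad g=c_\omega\,(1-m(\omega),\,m(\omega)),
\]
it forms two lists, each with vector sum $b_\omega-v_\omega$:
\begin{align*}
a=0:&\quad(I_1,d_1),\dots,(I_{j-1},d_{j-1}),\ \big((m(\omega),u_j),\,sd_j\big),\ (I^-,\,b_\omega-v_\omega-y);\\
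a=1:&\quad(I^+,\,y+g-v_\omega),\ \big((l_j,m(\omega)),\,(1-s)d_j-g\big),\ (I_{j+1},d_{j+1}),\dots,(I_k,d_k).
\end{align*}
The step is valid if, for $a=0,1$, the successors under action $a$ have plans on the intervals of list $a$, and applying $\beta\E^a_\omega$ to their vectors gives the vectors of that list.
\end{definition}

\begin{lemma}\label{lem:plan}
If every belief of a tree arm has a plan and a valid step, then $m$ is a PCL index with $A_\omega=c_\omega$ and $A_\omega(\lambda)\ge\min\{c_\omega,1\}$ for all $\lambda$.
\end{lemma}
\begin{proof}
Fix $\lambda$. The vector $z_\omega=(T_\omega(\lambda)-F_\omega(\lambda),F_\omega(\lambda))$ is the unique bounded solution of
\begin{equation}\label{eq:z}
z_\omega=av_\omega+\beta\E^a_\omega z,\qquad a=\one(m(\omega)>\lambda).
\end{equation}
From the plan at $\omega$ define the bounded vectors $\underline z_\omega=\sum_{l_i\ge\lambda}d_i$ and $\overline z_\omega=\sum_{u_i>\lambda}d_i$. If $\lambda\notin I_j$, the two lists show that both satisfy \eqref{eq:z} at $\omega$. If $\lambda\in I_j$, substituting either into the right side of \eqref{eq:z} gives one of $\underline z_\omega$, $y$, $y+g$, $\overline z_\omega$, and
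\[
\langle\underline z_\omega\rangle<\langle y\rangle<\langle y+g\rangle<\langle\overline z_\omega\rangle.
\]
So $\langle\underline z\rangle$ and $\langle\overline z\rangle$ are a subsolution and a supersolution of the equation for $T(\lambda)$. Iteration gives
\begin{equation}\label{eq:sandwich}
\langle\underline z_\omega\rangle\le T_\omega(\lambda)\le\langle\overline z_\omega\rangle.
\end{equation}
If $\lambda$ lies in no interval of the plan at $\omega$, the same is true at every belief reached from $\omega$ under $\pi_\lambda$. In that case iteration gives $z_\omega=\underline z_\omega$.

The value $\lambda=m(\omega)$ lies in no interval of either list. At this value, therefore, $\beta\E^0_\omega z=y$ and $v_\omega+\beta\E^1_\omega z=y+g$. Subtracting gives $(A_\omega-W_\omega,W_\omega)=g$, that is, $A_\omega=c_\omega$ and $W_\omega=m(\omega)c_\omega$.

For general $\lambda$, put $T^a=a+\beta\E^a_\omega T(\lambda)$, so that $A_\omega(\lambda)=T^1-T^0$, and apply \eqref{eq:sandwich} at the successors. If $l_k\le\lambda\le u_1$, then $T^1\ge\langle y+g\rangle$ and $T^0\le\langle y\rangle$. If $\lambda>u_1$, then $T^1\ge1$ and $T^0=0$. If $\lambda<l_k$, then $T^1=L$ and $T^0\le L-1$.
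\end{proof}

In the next two lemmas we start with a one-piece plan at the root and take steps in order of depth. Only finitely many values of $m$ precede each step, so we can keep $m$ one-to-one.

\begin{lemma}\label{lem:mart}
Let $\beta>1/2$. Consider a tree arm in which, at every belief, $0<R_\omega=R_{\omega P}<1$ and the active successors do not all have the same expected reward. Then there is a strict PCL index with values in $I$.
\end{lemma}
\begin{proof}
Here $b_\omega=Lv_\omega$. We maintain the property that all vectors in the plan at $\omega$ are positive multiples of $v_\omega$. Since $L>2$, we can choose $j$ and $s$ with $1<\langle y\rangle<L-1$. List $0$ then consists of positive multiples of $v_\omega=v_{\omega P}$. Divide them by $\beta$ to obtain the plan of the passive successor.

Let $v_h$ be the vectors $v$ of the active successors and $q_h$ their probabilities. The $v_h$ span $\mathbb R^2$, and $\sum_hq_hv_h=v_\omega$. Hence there are linear functionals $\phi_h$ with
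\[
\phi_h(v_\omega)=1,\qquad\sum_hq_h\phi_h(d)v_h=d\quad\text{for all }d\in\mathbb R^2;
\]
it is enough to define them on a basis containing $v_\omega$. For each vector $d$ of list $1$, give successor $h$ the vector $\phi_h(d)v_h/\beta$. These vectors sum to $(L-1)v_h/\beta=Lv_h$. At $c_\omega=0$ each such $d$ is a positive multiple of $v_\omega$, so all $\phi_h(d)$ are positive for small $c_\omega>0$. The step is then valid, and Lemma~\ref{lem:plan} applies.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $\beta>1/\sqrt2$. Consider a tree arm with $R_\omega=1$ at even depths and $R_\omega=0$ at odd depths. Let $c_t>0$ and $\sum_tc_t<\infty$. For all sufficiently small $\kappa>0$, there is a strict PCL index with values in $I$ and with $A_\omega=\kappa c_t$ at each depth $t$.
\end{lemma}
\begin{proof}
Put $B=1/(1-\beta^2)>2$. At each belief $v_\omega$ is a unit vector, say in coordinate $i$. The $i$-th coordinate of $b_\omega$ is $B$, and the other is $\beta B$. We give every successor under action $a$ the list $a$ with its vectors divided by $\beta$. The step is then valid provided that these vectors are positive.

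Define the \emph{skew} of a positive vector as its larger coordinate divided by its smaller one. Set
\[
\delta=\frac{B-2}4,\qquad\Gamma=\frac B\delta,\qquad N_0=2+\frac{2\log(8\Gamma)}{\log(1/\beta)},\qquad\ell=\frac{\delta}{8\Gamma(N_0+2)}.
\]
With $c_\omega=\kappa c_t$, both coordinates of $g$ have absolute value at most $\gamma_t=\kappa c_t(1+\sup_{\mu\in I}|\mu|)$. Put $\Gamma_0=\Gamma$ and $\Gamma_{t+1}=\Gamma_t(1+2\gamma_t/\ell)$. By summability, for small $\kappa$ we have $\Gamma_t\le2\Gamma$ and $\gamma_t\le\ell$ for all $t$.

The root piece and the two new pieces of each list have \emph{age} $0$. The age of every other piece increases by one at each step. We maintain the following at depth $t$:
\begin{itemize}
\item every vector has skew at most $\Gamma_t$;
\item at most two pieces have any given age $n$, and their coordinates are at least $\ell\beta^{-n}$.
\end{itemize}
Both hold at the root.

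The $i$-th coordinates of the partial sums of the plan divide $[0,B]$ into segments. By the second property, at most $N_0$ segments are shorter than $8\Gamma\ell$. The interval $[1+\delta,B-1-\delta]$ has length $2\delta>(N_0+2)8\Gamma\ell$, and at most two segments cross its endpoints. So it meets some segment in length at least $8\Gamma\ell$. Choose $j$ and $s$ so that the $i$-th coordinate of $y$ is the midpoint of that intersection.

We claim that each of
\[
sd_j,\qquad(1-s)d_j,\qquad y-v_\omega,\qquad b_\omega-y-v_\omega
\]
has skew at most $\Gamma_t$ and coordinates at least $2\ell$. The first two have the skew of $d_j$ and $i$-th coordinate at least $4\Gamma\ell$, which suffices. The vectors $y$ and $b_\omega-y$ are sums of vectors of skew at most $\Gamma_t$. So they have skew at most $\Gamma_t$, and their coordinates lie in $[2\ell,B]$. Subtracting $v_\omega$ lowers only the $i$-th coordinate and leaves it at least $\delta\ge2\ell$. One ratio of coordinates therefore decreases, and the other is at most $B/\delta\le\Gamma_t$. This proves the claim.

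Adding $\pm g$ to one of these vectors leaves its coordinates at least $\ell$. It multiplies the skew by at most $(2\ell+\gamma_t)/(2\ell-\gamma_t)\le1+2\gamma_t/\ell$. After division by $\beta$, both properties hold at depth $t+1$. Lemma~\ref{lem:plan} completes the proof.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
(i) For every $\beta\in(1/2,1)$, there is an arm with twelve hidden states and four feedback states that has a strict PCL index and is not Whittle indexable.

(ii) For $\beta\in(1/\sqrt2,1)$, one such arm has the following further property. For every positive, nonincreasing, summable sequence $(c_n)$, it has a strict PCL index with $\alpha_n=\kappa c_n$ for some $\kappa>0$ and all $n\ge1$.

By Lemma~\ref{lem:compare}, these arms are PCL-indexable in the sense of Liu and Jia.
\end{theorem}
\begin{proof}
\emph{The arms.} Since $\beta L>1$, we can choose $q\in(0,1)$ with $\beta L(1-q)>1$. Put $r_0=-q(\beta L(1-q)-1)/2<0$, and let $0<\eta<1/2$. The hidden state has three independent components:
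\begin{itemize}
\item a clock that runs through \emph{start}, \emph{odd}, \emph{even}, \emph{odd}, \emph{even}, and so on;
\item a constant bit $\theta$, equal to $1$ with probability $q$;
\item a chain $Z\in\{-1,1\}$ with initial mean $1/10$, which keeps its sign with probability $0.55$.
\end{itemize}
The feedback is a pair $(\sigma,\zeta)\in\{0,1\}\times\{-1,1\}$, which can be coded as an observed state. At the start, the expected reward is $r_0$, and $\sigma=\theta$ with probability $1-\eta$. Afterwards we use one of two rules.
\begin{itemize}
\item Arm I: the expected reward is $\theta$, and $\sigma=\theta$ with probability $1/2+\eta$.
\item Arm II: the expected reward is $\theta+\eta\one(\text{clock is odd})$, and $\sigma$ is a fair coin.
\end{itemize}
In all cases, given $\sigma$, we have $\zeta=Z$ with probability $(1+e_\sigma)/2$, where $e_0=1/3$ and $e_1=2/3$.

\emph{They are tree arms.} The likelihood factorizes, so $\theta$ and $Z$ are independent under every reachable belief. The mean $\xi$ of $Z$ is updated by
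\[
\xi\longmapsto\frac1{10}\cdot\frac{\xi+e}{1+e\xi},
\]
where $e=0$ if the arm is passive and $e=\zeta e_\sigma$ if it is active. For $|\xi|\le1/10$,
\[
\Big|\frac{\xi+e}{1+e\xi}-e\Big|=\frac{|\xi|(1-e^2)}{1+e\xi}<\frac16.
\]
So these five one-to-one maps send $[-1/10,1/10]$ to disjoint subsets of its interior. As $\xi$ starts at $1/10$, its value determines the whole history.

\emph{They are not indexable.} At $\eta=0$, activation at the start reveals $\theta$, and later feedback says nothing about it. For both arms,
\[
\Delta_{\omega_0}(\lambda)=r_0-\lambda+\beta L\big(\E\max\{\theta,\lambda\}-\max\{q,\lambda\}\big).
\]
Thus $\Delta_{\omega_0}(0)=r_0<0$ and $\Delta_{\omega_0}(q)=-r_0>0$. Over a finite horizon, the value of each initial action is a maximum of finitely many polynomials in $\eta$. These values converge uniformly as the horizon grows, so $\Delta_{\omega_0}(\lambda)$ is continuous in $\eta$. Fix $\eta>0$ small enough to preserve both signs. Then $\omega_0\in\mathcal P(0)\setminus\mathcal P(q)$.

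\emph{They have strict PCL indices.} Take $I=(0,1)$ on the subtree of the passive successor of $\omega_0$. Take $I=(1,2),\dots,(4,5)$ on the subtrees of the four active successors. For Arm I, apply Lemma~\ref{lem:mart} to each subtree.

For Arm II, the probability $p$ of $\theta=1$ is constant on each subtree. The expected rewards there are $p+\eta R'_\omega$, with $R'$ as in Lemma~\ref{lem:alt}. Under any policy $W=pA+\eta W'$, so a PCL index $m'$ for $R'$ gives the PCL index $p+\eta m'$ with the same marginal works. Apply Lemma~\ref{lem:alt} with the interval $(I-p)/\eta$, the shifted sequence $(c_{t+1})$ and a common $\kappa\le1/c_1$.

Finally, set $m(\omega_0)=r_0$. For $\lambda\le1$, the policy $\pi_\lambda$ is always active after an active start. For $\lambda\ge1$, it is always passive after a passive start. In either case $A_{\omega_0}(\lambda)\ge1$. At $\lambda=r_0$ all later epochs are active whatever the first action, so $A_{\omega_0}=1$ and $W_{\omega_0}=r_0$. Hence $m$ is a strict PCL index. Arm I proves (i), and Arm II proves (ii).
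\end{proof}

\section{The Application of PCL to Approximate Indices}

In computations the equation $m(\omega)=W_\omega/A_\omega$ holds only approximately. For instance, \citet{liujia} run the adaptive greedy algorithm on a finite set of beliefs and extend its output by nearest neighbors. The switching tree converts the residual in this equation into an error bound, however $m$ was obtained.

\begin{theorem}\label{thm:stable}
Let $m$ be a priority function with $A_\omega(\lambda)\ge\alpha>0$ and $|m(\omega)-W_\omega/A_\omega|\le\varepsilon$ for all $\omega$ and $\lambda$. Then $0\le V_\omega(\lambda)-U_\omega(\lambda)\le3\varepsilon L^2$, and every zero of $\Delta_\omega$ lies within $3\varepsilon L^2/\alpha$ of $m(\omega)$. In particular, the Whittle index of $\omega$ lies within this distance whenever the arm is indexable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:budget}, the switching nodes have total weight at most $L/\alpha$. Lemma~\ref{lem:cut} then gives cuts of arbitrarily small weight, so \eqref{eq:psicut} and Lemma~\ref{lem:budget} give $|\psi_\omega(J)|\le\varepsilon L$. Also $|D_\omega(m(\omega))|\le\varepsilon A_\omega\le\varepsilon L$. By \eqref{eq:error},
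\[
\Big|D_\omega(\lambda)-\int_\lambda^{m(\omega)}A_\omega(\mu)\,d\mu\Big|\le3\varepsilon L.
\]
The sign of the integral favors the action of $\pi_\lambda$. Hence $U(\lambda)$ satisfies \eqref{eq:bellman} up to $3\varepsilon L$, which gives $0\le V-U\le3\varepsilon L^2$. It follows that $|\Delta-D|\le3\beta\varepsilon L^2$. So $\Delta_\omega(\lambda)$ differs from the integral by at most $3\varepsilon L(1+\beta L)=3\varepsilon L^2$. The integral has absolute value at least $\alpha|m(\omega)-\lambda|$, which proves the bound on the zeros. The Whittle index is a zero of $\Delta_\omega$ by continuity.
\end{proof}

\section{Conclusion and Future Work}

Limit points of the index do not by themselves obstruct the PCL method on belief spaces. The method can fail only if the marginal work is summable along a trajectory on which the priority policies branch at a positive rate. Excluding such trajectories gives a series condition whose rate is best possible. It also shows that, for a fixed priority order, failure is confined to a discrete set of discount factors. Failure does occur, with finitely many hidden states, at every discount factor above $1/2$.

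Several questions remain. We proved that the series rate is sharp only for $\beta>1/\sqrt2$. At $\beta=1/2$ every arm is indexable, but we have not decided whether every PCL index is the Whittle index. Our counterexamples use reducible transition matrices, and we do not know whether primitive ones suffice. Finally, our theorems take PCL as a hypothesis, and verifying it for concrete high-dimensional arms is a separate problem.

\begin{thebibliography}{99}

\bibitem[Abreu et~al.(1990)]{aps1990}
D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.

\bibitem[Bertsimas and Ni\~no-Mora(1996)]{bertsimas1996}
D.~Bertsimas and J.~Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Mathematics of Operations Research} 21, 1996.

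\bibitem[Dance and Silander(2019)]{dance2019}
C.~R. Dance and T.~Silander. Optimal policies for observing time series and related restless bandit problems. \emph{Journal of Machine Learning Research} 20(35), 2019.

\bibitem[Frostig and Weiss(1999)]{frostig1999}
E.~Frostig and G.~Weiss. Four proofs of Gittins' multiarmed bandit theorem. Manuscript, 1999; \emph{Annals of Operations Research} 241, 2016.

\bibitem[Gittins(1979)]{gittins1979}
J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B} 41, 1979.

\bibitem[Liu and Jia(2023)]{liujia}
K.~Liu and Q.~Jia. General formulation and PCL-analysis for restless bandits with limited observability. arXiv:2307.03034, 2023 (revised version).

\bibitem[Liu and Jia(2026)]{liujia2026}
K.~Liu and Q.~Jia. From relaxed indexability to exact indexability: a $t$-step approach for partially observable restless bandits. arXiv:2608.24167, 2026.

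\bibitem[Liu et~al.(2024)]{lwz2024}
K.~Liu, R.~Weber and C.~Zhang. Low-complexity algorithm for restless bandits with imperfect observations. \emph{Mathematical Methods of Operations Research}, 2024.

\bibitem[Liu and Zhao(2010)]{liuzhao2010}
K.~Liu and Q.~Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \emph{IEEE Transactions on Information Theory} 56, 2010.

\bibitem[Ni\~no-Mora(2001)]{nino2001}
J.~Ni\~no-Mora. Restless bandits, partial conservation laws and indexability. \emph{Advances in Applied Probability} 33, 2001.

\bibitem[Ni\~no-Mora(2002)]{nino2002}
J.~Ni\~no-Mora. Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. \emph{Mathematical Programming} 93, 2002.

\bibitem[Ni\~no-Mora(2006)]{nino2006}
J.~Ni\~no-Mora. Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock $M/G/1$ queues. \emph{Mathematics of Operations Research} 31, 2006.

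\bibitem[Ni\~no-Mora(2020)]{nino2020}
J.~Ni\~no-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. \emph{Mathematics of Operations Research} 45, 2020.

\bibitem[Ni\~no-Mora(2026a)]{nino2026a}
J.~Ni\~no-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

\bibitem[Ni\~no-Mora(2026b)]{nino2026b}
J.~Ni\~no-Mora. Restless bandits with imperfect binary feedback: PCL-indexability analysis and computation. arXiv:2606.11192, 2026.

\bibitem[Whittle(1988)]{whittle1988}
P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability} 25A, 1988.

\end{thebibliography}

\end{document}
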